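\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bbm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cav}{cav}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbbm{1}}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\begin{document}

\title{The Power and Limits of Persuasion\\ Through Information Timeliness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a sender that observes a finite irreducible continuous-time Markov source and commits to a rule for when to report its current state. Reports are exact and undelayed, and their expected long-run rate is limited. The receiver is Bayesian, so it also learns from silence. Allowing all causal policies and public randomization, we characterize exactly which long-run belief distributions timing can induce under each budget. The condition is a linear balance equation. It turns the sender's problem into a linear program over measures for every bounded upper semicontinuous utility. For binary sources, the condition is explicit, and there is an optimal policy under which the belief is monotone in the age of the last report. We then determine, for nonnegative utilities and large budgets, the worst-case fraction of the unrestricted persuasion value that timing alone secures. The fraction is exactly $\gamma\approx0.7809$ for binary sources with nondecreasing utilities, which arise when the sender broadcasts to receivers with different biases. Reporting only the unfavorable state achieves it. The fraction is exactly $1/n$ for general utilities and $n$-state sources that are redrawn from their stationary law at Poisson times. It is zero for general three-state sources, even when the receiver has two actions.
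\end{abstract}

\begin{IEEEkeywords}
Information design, persuasion through information timeliness, informative silence, continuous-time Markov chains, Stackelberg games.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{firm} whose reports are audited cannot choose what they say, but it can often choose when they appear. Investors who know its reporting habits also draw conclusions when nothing appears. If the firm usually confirms weak results on a fixed schedule, then a missed confirmation is good news. The same holds for a service provider whose status updates are authenticated but self-scheduled. In both examples, a report leaves no doubt about the state, so all partial information must be conveyed through silence. A sender that could choose the content of its messages would face no such restriction. This leads to the question that we address:

\textit{``Which beliefs can a sender induce in a fully rational receiver through timing alone, and how much does it lose by being unable to choose what it says?''}

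Persuasion through timeliness was introduced by Gundogan and Bastopcu \cite{GB25,GB26}. They solve a Stackelberg game in which the sender samples binary continuous-time Markov chains (CTMCs) at state-dependent Poisson rates, and the receiver either holds the last report or ignores all reports. The model has since been extended to opposing senders \cite{GB26b} and to gossip networks \cite{TBG26}, again with Poisson reporting. The case of a Bayesian receiver is left open in \cite[Remark~1]{GB26}. We remove the restrictions on both players, and we allow any finite source and general utilities.

Our benchmark is Bayesian persuasion \cite{KG11}. There, a distribution of posteriors can be induced if and only if its mean is the prior, and the sender's value is the concave envelope of its utility. Markov states are treated by Ely \cite{Ely17}, Renault et al.\ \cite{RSV17}, Ashkenazi-Golan et al.\ \cite{AHNS23}, and Lehrer and Shaiderman \cite{LS21}. These are the closest works with a Bayesian receiver, and the idea of holding a belief at a threshold appears in \cite{Ely17,RSV17}. Their senders design messages freely and have no rate budget. Verifiable disclosure of an evolving state is studied without commitment in \cite{MV16,KSS24,KZ26}, where the absence of a report also moves beliefs. For static problems, approximation guarantees are known for restricted schemes such as censorship \cite{FHT22} and signaling with few messages \cite{DKQ16}.

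In remote estimation, optimal sampling under a rate constraint is known for the Wiener process \cite{SPU20} and for a class of continuous Markov processes \cite{GK21}. The information carried by silence has also been exploited with learning methods \cite{AMB25}. These works take the objectives of the two parties to be aligned. Our characterization does not depend on the objectives, so it covers aligned and misaligned problems for finite sources alike. Its proof adapts three classical ideas: linear programs over occupation measures \cite{KS01}, the smoothing proof of the superposition principle \cite[Sec.~8.2]{AGS08}, and Rost's description of stopping distributions \cite{Rost71}. We prove the versions that we need.

Our contributions are as follows. The last three concern nonnegative utilities.
\begin{itemize}
\item In Section~\ref{sec:general}, we show that a linear balance equation is necessary and sufficient for a belief distribution to be implementable under a given budget, with public randomization allowed. This yields a Stackelberg equilibrium, and a linear program for its value, for every finite irreducible source.
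\item In Section~\ref{sec:binary}, we make the condition explicit for binary sources. Every implementable distribution can be induced with beliefs that are monotone in the age of the last report.
\item In Section~\ref{sec:monotone}, we consider binary sources and nondecreasing utilities. As the budget grows, timing secures a fraction $\gamma\approx0.7809$ of the unrestricted value, and no larger constant is possible.
\item In Section~\ref{sec:renewal}, we show that for general utilities the sharp constant is $1/n$ over $n$-state renewal sources. In particular, it is $1/2$ over all binary sources.
\item In Section~\ref{sec:three}, we show that no positive constant exists for general three-state sources.
\end{itemize}
Section~\ref{sec:num} illustrates the results with two examples.

\section{System Model and Problem Formulation}\label{sec:model}
The source $x(t)$ is an irreducible, right-continuous CTMC on $\{0,\dots,n-1\}$, where $n\ge2$. It has generator $Q$ and starts from its stationary law $\pi$. Beliefs are row vectors in the simplex $\Delta$, whose vertices are $e_0,\dots,e_{n-1}$. We write $|m|$ for the sum of the coordinates of a vector $m$, or the total mass of a measure $m$, and $\delta_p$ for the unit mass at $p$.

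We call $x$ a \emph{renewal source} with rate $\rho>0$ if $pQ=\rho(\pi-p)$ for all $p\in\Delta$. Such a source is redrawn from $\pi$ at the times of a Poisson process of rate $\rho$. A binary source that moves from 0 to 1 at rate $\lambda$ and from 1 to 0 at rate $\mu$ is a renewal source with $\rho=\lambda+\mu$ and $\pi_1=\lambda/\rho$.

The sender observes the source, a private random seed, and a public random seed, which are mutually independent. It commits to a \emph{policy}, which is a sequence of stopping times $0\le t_1\le t_2\le\cdots$ of its right-continuous filtration. These times may be infinite, and they increase strictly while finite. At time $t_k$, the receiver learns $x(t_k)$. Let $N(T)$ be the number of reports in $[0,T]$. A policy has \emph{budget} $R\in[0,\infty)$ if
\begin{equation}\label{eq:budget}
\limsup_{T\to\infty}\E[N(T)]/T\le R .
\end{equation}

\begin{remark}
The budget \eqref{eq:budget} counts transmissions, whereas \cite{GB26} bounds the sum of the two Poisson intensities. Every policy that is feasible there satisfies \eqref{eq:budget}. All of our upper bounds hold with the public seed, and the policies that achieve the guarantees of Theorems~\ref{thm:gamma} and~\ref{thm:n} do not use it.
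\end{remark}

\subsection{The Receiver's Belief and Best Response}
The receiver knows the policy and the public seed. Its belief $p(t)\in\Delta$ is the conditional law of $x(t)$ given the public seed and the record of reports in $[0,t]$. Its actions affect neither the source nor the reports, so it best responds to $p(t)$ at each time. As in \cite{GB26}, ties are broken in favor of the sender.

The sender's expected instantaneous utility is then a function $u(p(t))$ of the belief. Throughout, $u:\Delta\to\mathbb{R}$ is bounded and upper semicontinuous. This holds whenever the action set is compact and the payoffs are continuous. Every continuous $u$ arises in this way, since a receiver with quadratic loss chooses its belief as its action.

For a binary source, we identify a belief with the probability $p\in[0,1]$ of state~1. The receiver of \cite{GB26} with bias $q$ estimates 1 exactly when $p\ge q$, so $u(p)=\ind(p\ge q)$. If the reports are broadcast to groups of receivers with biases $q_r$ and sizes $w_r$, then
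\begin{equation}\label{eq:broadcast}
u(p)=\textstyle\sum_r w_r\ind(p\ge q_r).
\end{equation}

\subsection{Sender's Persuasion Problem}
A policy induces the average belief distribution $\nu_T=\frac1T\int_0^T\Pr(p(t)\in\cdot\,)\,dt$. The sender's utility and its Stackelberg value are
\[
J_S=\limsup_{T\to\infty}\int u\,d\nu_T,\qquad V(u,R)=\sup\{J_S:\text{the policy has budget }R\}.
\]
A probability measure $\nu$ on $\Delta$ is \emph{implementable with budget $R$} if $\nu_T\to\nu$ in total variation under some policy with budget $R$.

Let $\bar V(u)$ be the value of an \emph{unrestricted} sender, which may commit to any causal random signal process and has no budget. Since $\E[p(t)]=\pi$, we have $V(u,R)\le\bar V(u)\le\cav u(\pi)$, where $\cav u$ is the concave envelope of $u$. The value $\cav u(\pi)$ is attained by a static experiment with at most $n$ posteriors \cite{KG11}. For renewal sources, it is known that
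\begin{equation}\label{eq:cav}
\bar V(u)=\cav u(\pi);
\end{equation}
see \cite{LS21} for the discrete-time case. Indeed, the sender can simulate those redraws that leave the state unchanged, and send a fresh signal from the optimal static experiment at time 0 and at every redraw.

\section{Optimal Information Revelation: General Finite Source}\label{sec:general}
In this section, we characterize the implementable distributions. We first describe what can happen between two reports. A \emph{silent path} from $m(0^-)\in\Delta$ is a function $m:[0,\infty)\to\mathbb{R}_+^n$ such that
\begin{equation}\label{eq:path}
m(t)=m(0^-)+\int_0^t m(s)Q\,ds-K([0,t])
\end{equation}
for a vector $K=(K_j)$ of nonnegative measures. The path is \emph{terminating} if $m(t)\to0$. Its occupation measure is $O_m=\int_0^\infty|m(t)|\,\delta_{m(t)/|m(t)|}\,dt$, where times with $m(t)=0$ contribute nothing.

\begin{lemma}\label{lem:stop}
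Let $x(0)$ have law $m(0^-)$. For every stopping time $\tau$ of the sender,
\[
m_j(t)=\Pr(\tau>t,\ x(t)=j),\qquad K_j(dt)=\Pr(\tau\in dt,\ x(\tau)=j)
\]
define a silent path. Conversely, every silent path arises from a privately randomized stopping time.
\end{lemma}
\begin{Proof}
The first claim is Dynkin's formula, since $\E[e_{x(t\wedge\tau)}]=m(t)+K([0,t])$.

For the converse, fix $\epsilon>0$ and put $\Lambda^\epsilon_j(dt)=K_j(dt)/(m_j(t^-)+\epsilon\pi_j)$. This is a finite measure whose atoms are smaller than 1. Given the source trajectory, let $\tau^\epsilon$ have hazard measure $\sum_j\ind(x(t)=j)\Lambda_j^\epsilon(dt)$. From any initial measure, the surviving mass $\tilde m$ solves \eqref{eq:path} with stopping measures $\tilde m_j(t^-)\Lambda_j^\epsilon(dt)$. This linear equation has a unique solution. Since $\pi Q=0$, the solution from $m(0^-)+\epsilon\pi$ is $m+\epsilon\pi$, and its stopping measure is $K$. By linearity, the stopping measure from $m(0^-)$ is within $\epsilon$ of $K$ in total variation.

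The hazards increase as $\epsilon\downarrow0$. If we generate all $\tau^\epsilon$ from one uniform variable, they therefore decrease to a stopping time $\tau$. By right-continuity, $x(\tau^\epsilon)\to x(\tau)$ on $\{\tau<\infty\}$. Hence $\tau$ has stopping measure $K$. Its surviving mass is $m$, because $K$ determines the solution of \eqref{eq:path}.
\end{Proof}

Now consider any policy, and put $t_0=0$. For $k\ge1$, condition on the receiver's information at $t_k<\infty$. By the strong Markov property and Lemma~\ref{lem:stop}, the gap $t_{k+1}-t_k$ defines a silent path $m^k$ from $e_{x(t_k)}$. Conditioning on the public seed alone gives a silent path $m^0$ from $\pi$. By Bayes' rule, $p(t_k+s)=m^k(s)/|m^k(s)|$ until the next report. Thus, for bounded measurable $\varphi$,
\begin{equation}\label{eq:decomp}
T\int\varphi\,d\nu_T=\sum_{k\ge0}\E\left[\ind(t_k\le T)\int_0^{T-t_k}|m^k(s)|\,\varphi\Big(\frac{m^k(s)}{|m^k(s)|}\Big)ds\right].
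\end{equation}

Let $\alpha=(\alpha_0,\dots,\alpha_{n-1})$ be finite nonnegative measures on $\Delta$. We interpret $\alpha_j(dp)$ as the rate at which state $j$ is reported while the belief is in $dp$. We say that $(\nu,\alpha)$ satisfies the \emph{balance equation} if, for every continuously differentiable $f$,
\begin{equation}\label{eq:balance}
\int\nabla f(p)\cdot pQ\;\nu(dp)+\sum_j\int\big[f(e_j)-f(p)-\nabla f(p)\cdot(e_j-p)\big]\alpha_j(dp)=0 .
\end{equation}
The first term is the effect of the source dynamics. In the second, $f(e_j)-f(p)$ is the effect of a report, and the gradient term is the effect of its absence. For linear $f$, \eqref{eq:balance} says that $\nu$ has mean $\pi$, which is the condition of \cite{KG11}.

\begin{lemma}\label{lem:nec}
If $\nu$ is a weak limit point of $\nu_T$ as $T\to\infty$ under a policy with budget $R$, then \eqref{eq:balance} holds for some $\alpha$ with $\sum_j|\alpha_j|\le R$.
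\end{lemma}
\begin{Proof}
Let $F(m)=|m|f(m/|m|)$ and $F(0)=0$. For $m\neq0$ and $p=m/|m|$,
\[
\partial_jF(m)=f(p)+\nabla f(p)\cdot(e_j-p),\qquad \nabla F(m)\cdot mQ=|m|\,\nabla f(p)\cdot pQ .
\]
For a silent path, write $m(s,h)=(1-h)m(s^-)+h\,m(s)$. This vector is nonzero for $K_j$-almost every $s$ and all $h\in[0,1)$. The chain rule for functions of bounded variation gives
\begin{equation}\label{eq:chain}
F(m(t))-F(m(0^-))=\int_0^t\nabla F(m)\cdot mQ\,ds-\sum_j\int_{[0,t]}\int_0^1\partial_jF(m(s,h))\,dh\,K_j(ds).
\end{equation}
For the path $m^k$, take the image of $dh\,K_j(ds)$, restricted to $s\le T-t_k$, under $(s,h)\mapsto m(s,h)/|m(s,h)|$. Define $T\alpha_j^T$ as the expected sum of these images over all $k\ge0$ with $t_k\le T$. Then $T|\alpha_j^T|$ is the expected number of reports of state $j$ in $[0,T]$.

Apply \eqref{eq:chain} to $m^k$ at $t=T-t_k$, take expectations, and sum over $k$. The terms $F(m^k(T-t_k))$ sum to $\E[f(p(T))]$. The terms $F(m^k(0^-))$ sum to $f(\pi)+T\sum_jf(e_j)|\alpha_j^T|$. By \eqref{eq:decomp}, the left side of \eqref{eq:balance} at $(\nu_T,\alpha^T)$ therefore equals $(\E[f(p(T))]-f(\pi))/T$, which tends to zero. Since $\Delta$ is compact and \eqref{eq:budget} holds, we can pass to a further subsequence along which $\alpha^T$ converges weakly. The limit has the required properties.
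\end{Proof}

For the converse, we must turn a solution of \eqref{eq:balance} into a policy. The next lemma shows that it is enough to find a balanced collection of silent paths.

\begin{lemma}\label{lem:glue}
Let $P$ be a finite measure on terminating silent paths that start at vertices, and let $R_j$ be the mass of the paths from $e_j$. Suppose that $\int|K_j|\,dP=R_j$ for all $j$, and that $\nu'=\int O_m\,dP$ has mass at most 1. Then $\nu'+(1-|\nu'|)\delta_\pi$ is implementable with budget $\sum_jR_j$, by a policy that never reports a state with $R_j=0$.
\end{lemma}
\begin{Proof}
A path from $e_j$ has $m(0)=\kappa e_j$ for some $\kappa\in[0,1]$. Replace it by $m/\kappa$, remove the atom of $K$ at 0, and multiply its weight by $\kappa$. If $\kappa=0$, discard it. This preserves $\nu'$ and lowers both sides of $\int|K_j|\,dP=R_j$ equally. We may thus assume that $K(\{0\})=0$.

After each report of a state $i$, the sender uses the public seed to draw a fresh path from $P$, conditioned on starting at $e_i$. It then applies the stopping time of Lemma~\ref{lem:stop}. The reported states form a finite Markov chain with invariant measure $(R_j)$. Hence $\{j:R_j>0\}$ splits into closed irreducible classes. For a class $C$, let $\nu'_C$ be the contribution to $\nu'$ of the paths that start in $C$.

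Within $C$, the process regenerates at each report of a fixed state $i\in C$. One cycle contains, in expectation, $R_j/R_i$ reports of state $j$, and its expected belief occupation measure is $\nu'_C/R_i$. By the renewal reward theorem, the report rate is $\sum_{j\in C}R_j/|\nu'_C|$ and $\nu_T\to\nu'_C/|\nu'_C|$. The convergence is in total variation, since the expected length of the incomplete cycles is $o(T)$.

At time 0, the sender publicly selects class $C$ with probability $|\nu'_C|$, and it makes its first report when the source is first in $C$. With probability $1-|\nu'|$, it never reports, and the belief stays at $\pi$. Averaging over this selection proves the lemma.
\end{Proof}

It is convenient to build silent paths with an auxiliary clock. Let $M:[0,s_\infty)\to\mathbb{R}^n_+$ be continuous, with $M(0)\in\Delta$ and limit $M(s_\infty)=0$. Suppose that
\begin{equation}\label{eq:clock}
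dM=MQ\,d\theta-d\hat K,
\end{equation}
where $\theta$ and the coordinates of $\hat K$ are continuous and nondecreasing, and $\theta(0)=0$. A change of variables shows that $m(t)=M(\sup\{s:\theta(s)\le t\})$ is a terminating silent path. Its stopping measure is the image of $d\hat K$ under $\theta$, and $O_m=\int|M|\,\delta_{M/|M|}\,d\theta$. An interval on which $\theta$ is constant becomes a single age at which the sender may report with positive probability. We call such an age a \emph{checkpoint}.

\begin{lemma}\label{lem:suff}
If $\nu$ is a probability measure on $\Delta$ and $(\nu,\alpha)$ satisfies \eqref{eq:balance}, then $\nu$ is implementable with budget $\sum_j|\alpha_j|$.
\end{lemma}
\begin{Proof}
\emph{Step 1 (Smoothing):} On the hyperplane $\{p:|p|=1\}$, define
\[
\eta=\nu+\sum_j\alpha_j,\qquad \sigma=\sum_j|\alpha_j|\,\delta_{e_j},\qquad J=pQ\,\nu+\sum_j(p-e_j)\alpha_j .
\]
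Equation \eqref{eq:balance} says that $\operatorname{div}J+\sum_j\alpha_j=\sigma$. Convolve all these measures with a Gaussian kernel of width $\epsilon$ on the hyperplane, and mark the resulting densities by a superscript $\epsilon$. Put
\[
v=J^\epsilon/\eta^\epsilon,\qquad k_j=\alpha_j^\epsilon/\eta^\epsilon,\qquad k=\sum_jk_j=1-\nu^\epsilon/\eta^\epsilon .
\]
These functions are smooth, they are bounded uniformly in $\epsilon$, and $\operatorname{div}(v\eta^\epsilon)+k\eta^\epsilon=\sigma^\epsilon$. The coefficients $pQ$ and $p-e_j$ are Lipschitz, and the kernel has first absolute moment $O(\epsilon)$. Hence
\begin{equation}\label{eq:comm}
\int\Big\|v(p)-(1-k(p))\,pQ-\sum_jk_j(p)(p-e_j)\Big\|\,\eta^\epsilon(p)\,dp=O(\epsilon).
\end{equation}

\emph{Step 2 (Characteristics):} Let $\Phi_s$ be the flow of $v$. To a starting point $p$, associate
\[
\xi(s)=\Phi_s(p),\qquad c_j(s)=\int_0^sk_j(\xi(r))\,dr,\qquad c=\sum_jc_j,\qquad \theta(s)=s-c(s).
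\]
Let $P^\epsilon$ be the image of $\sigma^\epsilon$ under $p\mapsto(\xi,c_0,\dots,c_{n-1})$. Put $\Theta_s(p)=\det D\Phi_s(p)\,\exp\int_0^sk(\Phi_r(p))\,dr$ for $s\in\mathbb{R}$. The equation for $\eta^\epsilon$ gives
\[
\frac{d}{ds}\big[\eta^\epsilon(\Phi_s(p))\Theta_s(p)\big]=\sigma^\epsilon(\Phi_s(p))\Theta_s(p).
\]
Integrating over negative $s$ and dropping the nonnegative boundary term, we obtain $\eta^\epsilon(p)\ge\int_0^\infty\sigma^\epsilon(\Phi_{-s}(p))\Theta_{-s}(p)\,ds$. By a change of variables, this is the inequality of measures
\begin{equation}\label{eq:duhamel}
\eta^\epsilon\ge\iint_0^\infty e^{-c(s)}\delta_{\xi(s)}\,ds\,dP^\epsilon .
\end{equation}

\emph{Step 3 (Passage to the limit):} The trajectories are uniformly Lipschitz, and $\sigma^\epsilon\to\sigma$ weakly. By the Arzel\`a--Ascoli and Prokhorov theorems, a subsequence of $P^\epsilon$ converges weakly, for the locally uniform topology, to a measure $P$. Under $P$, the starting point is distributed as $\sigma$, and $\theta$ and all $c_j$ are nondecreasing.

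Multiply \eqref{eq:duhamel} by $k_j$ and by $1-k$. On uniformly Lipschitz trajectories, integrals of continuous functions against $dc_j$ and $d\theta$ over bounded intervals are continuous functionals. Testing with bounded nonnegative continuous functions, we obtain in the limit
\begin{equation}\label{eq:dom}
\alpha_j\ge\alpha_j':=\iint_0^\infty e^{-c}\delta_{\xi}\,dc_j\,dP,\qquad
\nu\ge\nu':=\iint_0^\infty e^{-c}\delta_{\xi}\,d\theta\,dP .
\end{equation}
Next, fix $s$ and consider the continuous nonnegative functional
\[
\Big\|\xi(s)-\xi(0)-\int_0^s\xi Q\,d\theta-\sum_j\int_0^s(\xi-e_j)\,dc_j\Big\|.
\]
By \eqref{eq:comm}, \eqref{eq:duhamel}, and $c(s)\le s$, its $P^\epsilon$-integral is $O(e^s\epsilon)$. Therefore, $P$-almost every trajectory satisfies
\begin{equation}\label{eq:ode}
d\xi=\xi Q\,d\theta+\sum_j(\xi-e_j)\,dc_j .
\end{equation}

\emph{Step 4 (Identifying the remainder):} Adding the inequalities in \eqref{eq:dom} gives $\iint e^{-c}\delta_\xi\,ds\,dP\le\eta$. The measure $\eta$ is finite and supported on $\Delta$. Hence almost every trajectory stays in $\Delta$ and has $c(\infty)=\infty$. It follows that $\sum_j|\alpha'_j|=|P|=\sum_j|\alpha_j|$, so $\alpha'_j=\alpha_j$ for all $j$.

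Integrating $d(e^{-c}f(\xi))$ over $[0,\infty)$ and over $P$, and using \eqref{eq:ode}, shows that $(\nu',\alpha)$ also satisfies \eqref{eq:balance}. Thus $\int\nabla f\cdot pQ\,d(\nu-\nu')=0$. For $f(p)=\sum_jp_j^2/\pi_j$,
\[
\nabla f(p)\cdot pQ=-\sum_{i\ne j}\pi_iQ_{ij}\Big(\frac{p_i}{\pi_i}-\frac{p_j}{\pi_j}\Big)^2 .
\]
By irreducibility, this is negative for $p\ne\pi$. Since $\nu-\nu'\ge0$, we conclude that $\nu=\nu'+(1-|\nu'|)\delta_\pi$.

Finally, by \eqref{eq:ode}, $M=e^{-c}\xi$ satisfies \eqref{eq:clock} with $d\hat K_j=e^{-c}dc_j$. The resulting silent paths have total occupation measure $\nu'$. Those from $e_j$ have mass $|\alpha_j|$, and $\int|K_j|\,dP=|\alpha_j'|=|\alpha_j|$. Lemma~\ref{lem:glue} now applies.
\end{Proof}

\begin{theorem}\label{thm:main}
For every finite irreducible source, every budget $R$, and every probability measure $\nu$ on $\Delta$, the following are equivalent:
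\begin{itemize}
\item[($i$)] $\nu$ is implementable with budget $R$.
\item[($ii$)] $\nu$ is a weak limit point of $\nu_T$ under some policy with budget $R$.
\item[($iii$)] The balance equation \eqref{eq:balance} holds for some $\alpha$ with $\sum_j|\alpha_j|\le R$.
\end{itemize}
Consequently, for every bounded upper semicontinuous $u$, the sender has an optimal policy, and
\begin{equation}\label{eq:LP}
V(u,R)=\max\Big\{\int u\,d\nu:\ \nu,\alpha_j\ge0,\ \ |\nu|=1,\ \ \sum_j|\alpha_j|\le R,\ \ \eqref{eq:balance}\text{ holds}\Big\}.
\end{equation}
\end{theorem}
\begin{Proof}
Clearly ($i$) implies ($ii$). Lemmas~\ref{lem:nec} and~\ref{lem:suff} give the other two implications. The feasible set in \eqref{eq:LP} is weakly compact and contains $(\delta_\pi,0)$. The objective is upper semicontinuous, so the maximum is attained. A maximizer is implementable, and convergence in total variation gives $J_S=\int u\,d\nu$.

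Conversely, for any policy with budget $R$, choose times along which $\int u\,d\nu_T\to J_S$ and $\nu_T$ converges weakly to some $\nu$. Then $\nu$ is feasible in \eqref{eq:LP}, and $J_S\le\int u\,d\nu$ by upper semicontinuity.
\end{Proof}

By \eqref{eq:LP}, $V(u,R)$ is concave in $R$. In this model, dividing a budget among independently operated sources or dedicated channels is therefore a convex problem, with no search over active sets.

\section{Optimal Information Revelation: Binary Source}\label{sec:binary}
In this section, we make the balance equation explicit for $n=2$. For a probability measure $\nu$ on $[0,1]$, define
\[
D(y)=\rho\int_{[0,y]}(\pi_1-p)\,\nu(dp).
\]

\begin{theorem}\label{thm:binary}
For a binary source, $\nu$ is implementable with budget $R$ if and only if it has mean $\pi_1$ and
\begin{equation}\label{eq:AB}
D(y)=yA(y)+(1-y)B(y),\qquad 0<y<1,
\end{equation}
for some right-continuous $A,B\ge0$ such that $A$ is nonincreasing, $B$ is nondecreasing, and $A(0^+)+B(1^-)\le R$.

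In that case, $\nu$ can be implemented with budget $R$ using the public seed only at time 0. From the first report on, the belief is a deterministic function of the last report and its age. It is nondecreasing in the age after a report of 0, and nonincreasing after a report of 1. If $B=0$, state~1 is never reported.
\end{theorem}
\begin{Proof}
\emph{Step 1 (The condition):} By density, it suffices to test \eqref{eq:balance} with $f\in C^2$. Linear $f$ give the condition on the mean. Given this condition,
\[
\int\rho(\pi_1-p)f'(p)\,\nu(dp)=-\int_0^1D(y)f''(y)\,dy .
\]
The brackets in \eqref{eq:balance} for $j=0$ and $j=1$ equal $\int_0^pyf''(y)\,dy$ and $\int_p^1(1-y)f''(y)\,dy$, respectively. Since $f''$ is an arbitrary continuous function, \eqref{eq:balance} is equivalent to \eqref{eq:AB} with
\[
A(y)=\alpha_0((y,1]),\qquad B(y)=\alpha_1([0,y]).
\]
Here right-continuity extends the identity from almost every $y$ to every $y$. Conversely, every pair $(A,B)$ in the statement comes from measures with $|\alpha_0|=A(0^+)$ and $|\alpha_1|=B(1^-)$. Theorem~\ref{thm:main} gives the first claim.

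\emph{Step 2 (Two monotone paths):} Let $\eta=\nu+\alpha_0+\alpha_1$, and let $y(s)=\min\{y:\eta([0,y])\ge s\}$ for $0\le s\le|\eta|$. Let $g(s)$, $k_0(s)$, and $k_1(s)$ be the densities of $\nu$, $\alpha_0$, and $\alpha_1$ with respect to $\eta$, evaluated at $y(s)$. Define $M=(M_0,M_1)$ by $M(0)=|\alpha_0|e_0$ and
\begin{equation}\label{eq:M}
M'(s)=\rho(\pi_1-y(s))\,g(s)\,(e_1-e_0)-(k_0(s),k_1(s)).
\end{equation}
Then $Z=M_0+M_1$ is nonincreasing, and $M(|\eta|)=-|\alpha_1|e_1$.

At $s=\eta([0,y])$, we have $M_1=D(y)-B(y)$ and $Z=A(y)-B(y)$. Hence $M_1=yZ$ by \eqref{eq:AB}, which also holds at $y=0$ and $y=1$. The same identity holds at $s=\eta([0,y))$, by taking left limits if $y>0$ and trivially if $y=0$. Between these two values of $s$, both sides are affine in $s$. Therefore,
\[
M(s)=Z(s)\,(1-y(s),\,y(s))\qquad\text{for all }s .
\]

On the initial interval where $Z>0$, put $d\theta=g\,ds/Z$. Then \eqref{eq:M} takes the form \eqref{eq:clock}. Thus $M/|\alpha_0|$ gives a terminating silent path from $e_0$, along which the belief $y(s)$ is nondecreasing. On the final interval where $Z<0$, run $s$ backward from $|\eta|$ and use the clock $g\,|ds|/|Z|$. In the same way, $-M/|\alpha_1|$ gives a terminating silent path from $e_1$ with nonincreasing belief. On the interval where $Z=0$, we have $M=0$, so \eqref{eq:M} forces $k_0=k_1=0$ and $y(s)=\pi_1$ almost everywhere.

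Give the two paths the weights $|\alpha_0|$ and $|\alpha_1|$, omitting a path of weight zero. Together, they report state $j$ with mass $\int k_j\,ds=|\alpha_j|$. Their occupation measure is $\nu$, less the mass at $\pi_1$ that comes from $\{Z=0\}$. The policy of Lemma~\ref{lem:glue} therefore implements $\nu$. It has one path for each reported state, so its only public draw is at time 0.
\end{Proof}

Here $A(y)$ is the rate at which reports of 0 carry the belief down across the level $y$, and $B(y)$ is the rate at which reports of 1 carry it up across $y$. In this count, a checkpoint is viewed as a rapid continuous movement of the belief.

\section{The Value of Timing for Multiple Receivers with Different Biases}\label{sec:monotone}
In this section, we consider a binary source and a nonnegative, nondecreasing utility, such as the broadcast utility \eqref{eq:broadcast}. An unrestricted sender alternates between two beliefs. The lower one may retain the easily persuaded receivers, while the higher one also wins the skeptical ones. A truthful report of state~0 loses both groups. To state the resulting loss, define
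\begin{equation}\label{eq:gamma}
z=\min_{w>0}\frac{w\,(w+e^{-w})}{w+e^{-w}-1}\approx3.5650,\qquad \gamma=\frac{z}{1+z}\approx0.7809 .
\end{equation}
The function in \eqref{eq:gamma} tends to infinity at both ends, and its minimum is attained at $w^*\approx1.383$. By rearranging \eqref{eq:gamma} with $w=za$, we obtain
\begin{equation}\label{eq:key}
(1-a)\,(za+e^{-za})\le1\qquad\text{for all }a\in(0,1),
\end{equation}
with equality at $a^*=w^*/z\in(0,1)$. In the proofs below, we rescale time so that $\rho=1$, and we write $L=1-\gamma$, so that $Lz=\gamma$.

\begin{lemma}\label{lem:lower}
For every binary source, every nondecreasing $u\ge0$, and every $R>\rho$, there is a policy with budget $R$ that never reports state~1 and has $J_S\ge\gamma(1-\rho/R)\cav u(\pi_1)$.
\end{lemma}
\begin{Proof}
If $\cav u(\pi_1)=u(\pi_1)$, the sender stays silent. Otherwise, we measure beliefs in units of $\pi_1$, so that the prior is 1. An optimal static experiment has two posteriors $0\le a<1<b$, and its value is
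\begin{equation}\label{eq:static}
u(a)+\big(u(b)-u(a)\big)\frac{1-a}{b-a}.
\end{equation}
The change of units leaves $D(y)/y$ unchanged. By Theorem~\ref{thm:binary} with $B=0$, a probability measure $\nu$ on $[0,b]$ with mean 1 is implementable if $y^{-1}\int_{[0,y]}(1-s)\,\nu(ds)$ is nonincreasing and at most $R$.

\emph{Step 1 (Beliefs below the prior):} Let $H=\gamma(1-a)$. If $a=0$ or $H\le L$, put $\nu_0=H\delta_0$. Otherwise, put $a'=aH/L=za(1-a)>a$ and
\[
\nu_0=L\delta_0+\frac{L}{a(1-y)}\,\ind(a\le y\le a')\,dy .
\]
By \eqref{eq:key}, $1-a'\ge(1-a)e^{-za}$. Hence $a'<1$, and the density has mass $\frac La\log\frac{1-a}{1-a'}\le Lz=\gamma$. In both cases,
\begin{equation}\label{eq:nu0}
|\nu_0|\le1,\qquad \nu_0([0,a))\le L .
\end{equation}
The function $D_0(y)=\int_{[0,y]}(1-s)\,\nu_0(ds)$ equals $H$ in the first case and $\min\{H,L\max\{1,y/a\}\}$ in the second. In both cases, $D_0$ is continuous and $D_0(y)/y$ is nonincreasing.

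\emph{Step 2 (Meeting the budget):} Put $D_1(y)=\min\{D_0(y),Ry\}$, and define $\nu_1(dy)=dD_1(y)/(1-y)$ on $[0,1)$. There is a point $y_1\in(0,1/R]$ such that $D_1=Ry$ on $[0,y_1]$ and $D_1=D_0$ beyond $y_1$. Let $\kappa=1-1/R$. For $0<y\le y_1$,
\[
\kappa\,\nu_1([0,y))\le D_1(y)\le D_0(y)\le\nu_0([0,y)).
\]
The two measures agree on $[y_1,1)$. Hence $\kappa\nu_1$ also satisfies \eqref{eq:nu0}. Moreover, $\int(1-s)\,\nu_1(ds)=H$.

\emph{Step 3 (Adding the high belief):} Define
\begin{equation}\label{eq:nu}
\nu=\frac{\kappa}{b-1+H}\big((b-1)\nu_1+H\delta_b\big)+\zeta\delta_1 .
\end{equation}
The first term has mass at most 1, so we can choose $\zeta\ge0$ such that $|\nu|=1$. The mean of $\nu$ is 1. The function $\int_{[0,y]}(1-s)\,\nu(ds)$ equals $D_1(y)$ times a constant in $(0,1)$ for $y<b$, and it vanishes for $y\ge b$. Thus $\nu$ is implementable with budget $R$ and $B=0$. Since $\alpha_0$ has an atom at $b$, the function $Z$ in the proof of Theorem~\ref{thm:binary} is positive until its endpoint, so no public draw is needed.

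Finally, $\nu([a,b])\ge1-L=\gamma$. Since $H\le1-a$, we also have $\nu(\{b\})\ge\kappa\gamma(1-a)/(b-a)$. As $u$ is nonnegative and nondecreasing,
\[
\int u\,d\nu\ge u(a)\,\nu([a,b])+\big(u(b)-u(a)\big)\nu(\{b\}),
\]
which is at least $\kappa\gamma$ times \eqref{eq:static}.
\end{Proof}

Next, we show that reports of state~1 and more elaborate policies cannot improve the constant.

\begin{lemma}\label{lem:upper}
For every $\gamma'>\gamma$, there are a binary source and a utility of the form \eqref{eq:broadcast}, with two groups of receivers, such that $\sup_RV(u,R)<\gamma'\cav u(\pi_1)$.
\end{lemma}
\begin{Proof}
\emph{Step 1 (The instance):} Let $a=a^*$. Put $h(0)=0$ and
\[
h(\ell)=\ell+\frac{\ell(1-a)}{a}\Big(1-e^{-a(1-\ell)/\ell}\Big),\qquad 0<\ell\le1 .
\]
The second term is the perspective of a concave function, evaluated at $(1-\ell,\ell)$. Hence $h$ is concave. Equality in \eqref{eq:key} gives $h(L)=\gamma(1-a)<1=h(1)$. Thus $\omega=h'(L)$ is positive, and the tangent inequality at $L$ reads
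\begin{equation}\label{eq:tangent}
\omega(1-\ell)+h(\ell)\le\gamma(\omega+1-a),\qquad 0\le\ell\le1 .
\end{equation}
For $0<\epsilon\le1/2$, take
\[
\pi_1=\epsilon^4,\qquad u(p)=\omega\,\ind(p\ge a\pi_1)+\epsilon^{-2}\,\ind(p\ge\epsilon^2).
\]
Splitting $\pi_1$ between $a\pi_1$ and $\epsilon^2$ shows that $\cav u(\pi_1)\ge\omega+1-a$.

\emph{Step 2 (Beliefs below the prior):} Let $\nu$ be implementable with some budget, and let $A$ and $B$ be as in \eqref{eq:AB}. Put $\ell=\nu([0,a\pi_1))$ and
\[
G(y)=yA(y)=D(y)-(1-y)B(y).
\]
Since $D\le\pi_1$, we have $B(y)\le B(1/2)\le2\pi_1$ for $y\le1/2$. As $B$ is nondecreasing,
\begin{equation}\label{eq:dG1}
dG\le(\pi_1-y)\,\nu(dy)+2\pi_1\,dy\qquad\text{on }(0,1/2].
\end{equation}
For $y<a\pi_1$, we have $G(y)\le D(y)\le\pi_1\ell$. As $A$ is nonincreasing, it follows that $A\le\ell/a$ on $I=[a\pi_1,\pi_1]$, and that
\begin{equation}\label{eq:dG2}
dG\le(\ell/a)\,dy\qquad\text{on }I .
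\end{equation}
We claim that
\begin{equation}\label{eq:G}
G(\pi_1)\le\pi_1h(\ell)+2\pi_1^2 .
\end{equation}
If $\ell=0$, then $A=0$ on $I$ and the claim holds. Otherwise, define $y_0\in I$ by $\pi_1-y_0=\pi_1(1-a)e^{-a(1-\ell)/\ell}$. Let $\chi(y)=(\pi_1-y_0)/(\pi_1-y)$ for $y\le y_0$, and $\chi(y)=1$ for $y>y_0$. Weight \eqref{eq:dG1} by $\chi$ and \eqref{eq:dG2} by $1-\chi$, and integrate over $I$. Since $\nu(I)\le1-\ell$,
\[
\int_IdG\le(\pi_1-y_0)(1-\ell)+2\pi_1^2+\frac\ell a\left[y_0-a\pi_1-(\pi_1-y_0)\log\frac{\pi_1(1-a)}{\pi_1-y_0}\right].
\]
The logarithm equals $a(1-\ell)/\ell$, so the right side is $(\ell/a)(y_0-a\pi_1)+2\pi_1^2$. Adding $G((a\pi_1)^-)\le\pi_1\ell$ proves \eqref{eq:G}.

\emph{Step 3 (Beliefs above the prior):} Integrate \eqref{eq:dG1} over $(\pi_1,\epsilon]$. Using $G(\epsilon)\ge0$ and \eqref{eq:G}, we obtain
\[
(\epsilon^2-\pi_1)\,\nu([\epsilon^2,\epsilon])\le G(\pi_1)+2\pi_1\epsilon\le\pi_1\big(h(\ell)+4\epsilon\big).
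\]
By Markov's inequality, $\nu((\epsilon,1])\le\epsilon^3$. Therefore, by \eqref{eq:tangent},
\[
\int u\,d\nu\le\omega(1-\ell)+\frac{h(\ell)+4\epsilon}{1-\epsilon^2}+\epsilon\le\gamma(\omega+1-a)+O(\epsilon).
\]
The error term is uniform in $\nu$ and in the budget. By Theorem~\ref{thm:main}, the same bound holds for $V(u,R)$. Taking $\epsilon$ small proves the lemma.
\end{Proof}

\begin{theorem}\label{thm:gamma}
For every binary source, every nonnegative nondecreasing utility, and every $R>\lambda+\mu$,
\[
V(u,R)\ge\gamma\Big(1-\frac{\lambda+\mu}{R}\Big)\bar V(u).
\]
A policy that reports only state~0 achieves this bound. The constant $\gamma$ cannot be increased, even with arbitrarily large budgets and only two groups of receivers.
\end{theorem}
\begin{Proof}
Combine \eqref{eq:cav} with Lemmas~\ref{lem:lower} and~\ref{lem:upper}.
\end{Proof}

Against the receiver of \cite{GB26}, which holds the last report, the sender spends all of its spare budget on the favorable state. Against a Bayesian receiver, it obtains the best possible worst-case guarantee without ever reporting that state.

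\begin{remark}
If an optimal static experiment has $a=0$, the proof of Lemma~\ref{lem:lower} works with $H=1$. It then gives the bound of Theorem~\ref{thm:gamma} without the factor $\gamma$. This applies to \eqref{eq:broadcast} when all $q_r>\pi_1$. For broadcast utilities, a loss that persists at large budgets thus requires some receivers that would side with the sender under the prior.
\end{remark}

\section{The Value of Timing for General Utilities and Larger Sources}\label{sec:large}
In this section, we drop monotonicity and allow more states. Both upper bounds rest on the following lemma, which uses the fact that every report returns the belief to a vertex. For $F:\mathbb{R}_+^n\to\mathbb{R}_+$, put
\[
\mathcal{D}F(p)=\limsup_{h\downarrow0}\frac{F(pe^{hQ})-F(p)}{h}.
\]

\begin{lemma}\label{lem:pot}
Let $F\ge0$ be Lipschitz, positively homogeneous of degree one, and nondecreasing in each coordinate, with $F(e_j)=0$ for all $j$. Then $\int\mathcal{D}F\,d\nu\ge0$ for every implementable $\nu$.
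\end{lemma}
\begin{Proof}
By \eqref{eq:path}, a silent path satisfies $m(t+h)\le m(t)e^{hQ}$ coordinatewise. Hence $g(t)=F(m(t))$ satisfies
\[
g(t+h)-g(t)\le F(m(t)e^{hQ})-F(m(t))\le Ch
\]
for a constant $C$. Thus $g(t)-Ct$ is nonincreasing, and
\[
-g(0)\le g(t)-g(0)\le\int_0^tg'(s)\,ds\le\int_0^t|m|\,\mathcal{D}F(m/|m|)\,ds .
\]
For a path from a vertex, $g(0)=0$. For a path from $\pi$, $g(0)\le F(\pi)$. By \eqref{eq:decomp}, $\int\mathcal{D}F\,d\nu_T\ge-F(\pi)/T$. Since $\mathcal{D}F$ is bounded and measurable, the claim follows from convergence in total variation.
\end{Proof}

\subsection{Renewal Sources}\label{sec:renewal}
The lower bound below keeps only the most valuable posterior of an optimal experiment, which is a familiar device in persuasion with few messages (cf.\ \cite{DKQ16}). The upper bound shows that, in the worst case, no timing policy does better.

\begin{theorem}\label{thm:n}
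For every $n$-state renewal source with rate $\rho$, every nonnegative utility, and every $R>0$,
\[
V(u,R)\ge\frac1n\Big(1-\frac{\rho}{2R}\Big)\bar V(u).
\]
For each $n\ge2$, the constant $1/n$ cannot be increased, even with arbitrarily large budgets and continuous utilities.
\end{theorem}
\begin{Proof}
We rescale time so that $\rho=1$.

\emph{Step 1 (Lower bound):} By \eqref{eq:cav}, some posterior $p$ of an optimal static experiment has a weight $w$ with $w\,u(p)\ge\bar V(u)/n$ and $wp\le\pi$. If $w=1$, then $p=\pi$ and the sender stays silent. Otherwise, put $d=1/R$ and $\kappa=1-e^{-d}$. The sender reports at time 0. After each report of a state $i$, it follows
\[
m(t)=\begin{cases}e^{-t}e_i+(1-e^{-t})\pi,&t<d,\\ \kappa w\,e^{-(1-w)(t-d)}\,p,&t\ge d.\end{cases}
\]
This is a silent path: $m(d^-)\ge\kappa\pi\ge m(d)$, and $mQ-m'=|m|(\pi-wp)\ge0$ for $t>d$. Reports are at least $d$ apart, so the budget is met. The gaps are independent and identically distributed. In each gap, the belief equals $p$ from age $d$ on, for an expected time $\kappa w/(1-w)$. The long-run fraction of time at $p$ is therefore at least
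\[
\frac{\kappa w}{(1-w)d+\kappa w}\ge\frac{\kappa w}{d}\ge w\Big(1-\frac d2\Big).
\]
Since $u\ge0$, the bound follows.

\emph{Step 2 (A bound for all policies):} For small $\epsilon>0$, let $\pi_k=\epsilon^2$ for $k\ge1$. Write $m_*=\max_{k\ge1}m_k$, and define
\[
F(m)=\epsilon^{-2}\min\big\{m_*,\ \max\{\epsilon^3m_0,(1-\epsilon)m_*\},\ \epsilon m_0\big\}.
\]
This function satisfies the hypotheses of Lemma~\ref{lem:pot}. Since $pe^{hQ}=e^{-h}(p+(e^h-1)\pi)$, we have $\mathcal{D}F(p)=F'(p;\pi)-F(p)$, where $F'(p;\pi)$ is the one-sided derivative in the direction $\pi$. Put
\[
W(p)=1-\mathcal{D}F(p)+(1-p_0)/\epsilon .
\]
Every implementable $\nu$ has mean $\pi$, so Lemma~\ref{lem:pot} gives
\begin{equation}\label{eq:W}
\int W\,d\nu\le1+(n-1)\epsilon .
\end{equation}
Consider the relatively open sets $U_1=\{(1-\epsilon)p_*<\epsilon p_0\}$ and $U_0=\{(1-\epsilon)p_*<\epsilon^3p_0<p_*\}$.
\begin{itemize}
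\item Outside $U_1$, we have $F(p)=p_0/\epsilon$. Since $F(m)\le m_0/\epsilon$ for all $m$, it follows that $F'(p;\pi)\le1/\epsilon$ and $W(p)\ge1$.
\item On $U_1$, the third entry of the minimum is inactive near $p$. Hence $F'(p;\pi)\le1$ and $W(p)\ge F(p)\ge(1-\epsilon)p_*/\epsilon^2$.
\item On $U_0$, we have $F(m)=\epsilon m_0$ near $p$. Hence $W(p)\ge1-\epsilon$.
\end{itemize}

\emph{Step 3 (The utility):} Let $p^0\in\Delta$ have $p^0_k=\epsilon^3(1+\epsilon)p^0_0$ for all $k\ge1$, so that $p^0\in U_0$. For $k\ge1$, let $p^k=(1-\epsilon/2)e_0+(\epsilon/2)e_k\in U_1$. Multiply the continuous lower bounds for $W$ on $U_0$ and $U_1$ by bump functions with disjoint supports around these $n$ points. Their sum is a continuous $u$ with $0\le u\le W$ and
\[
u(p^0)=1-\epsilon,\qquad u(p^k)=\frac{1-\epsilon}{2\epsilon}\quad(k\ge1).
\]
With $s=p^0_1=O(\epsilon^3)$, the prior $\pi$ is the mixture that gives each $p^k$, $k\ge1$, the weight
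\[
\frac{\epsilon^2-s}{\epsilon/2-(n-1)s}=2\epsilon\,(1+O(\epsilon)),
\]
and gives $p^0$ the remaining weight $1-O(\epsilon)$. By \eqref{eq:cav}, $\bar V(u)\ge n-O(\epsilon)$. By \eqref{eq:W} and Theorem~\ref{thm:main}, $V(u,R)\le1+(n-1)\epsilon$ for every $R$. Letting $\epsilon\to0$ completes the proof.
\end{Proof}

\subsection{Sources with Two Time Scales}\label{sec:three}
Outside the renewal class, the sender may want to reveal a fast component of the source while concealing a slow one. Each report reveals both, and this can remove almost all of the value of persuasion.

\begin{theorem}\label{thm:three}
For every $\epsilon\in(0,1)$, there are an irreducible three-state source and a receiver with two actions such that, for a sender that earns 1 from one action and 0 from the other,
\[
\bar V(u)\ge\tfrac12\qquad\text{and}\qquad V(u,R)\le4\epsilon\quad\text{for every }R .
\]
\end{theorem}
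\begin{Proof}
The source is redrawn at rate 1 from $\pi=(\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon)$. In addition, it switches between states 0 and 1 at rate $2/\epsilon$ in each direction. The sender's preferred action pays the receiver $-1$, $-\epsilon$, and $1$ in states 0, 1, and 2. The other action pays 0. Thus $u$ is the indicator of
\[
\mathcal{A}=\{p:\ p_2\ge p_0+\epsilon p_1\}.
\]

\emph{Step 1 (The unrestricted sender):} Consider a stationary pair of bits $(y(t),s(t))$. At the times of a Poisson process of rate 1, both bits are redrawn independently, with $y$ uniform and $\Pr(s=1)=\epsilon$. In addition, $y$ flips at rate $2/\epsilon$. Setting $x=2$ if $s=1$, and $x=y$ otherwise, gives our source.

The sender can generate this pair causally from $x$. Outside state~2, it sets $y=x$. On entering state~2, or if it starts there, it draws $y$ uniformly and then flips it at rate $2/\epsilon+\epsilon/2$. The sender announces $y(t)$. For each $t$, the bit $s(t)$ is independent of the whole trajectory of $y$. Hence, whenever $y(t)=1$, the belief is $(0,1-\epsilon,\epsilon)\in\mathcal{A}$. This gives $\bar V(u)\ge1/2$.

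\emph{Step 2 (Timing alone):} Apply Lemma~\ref{lem:pot} to $F(m)=\min\{\max\{m_0,m_1\},\,2m_2/\epsilon\}$. Along $pe^{hQ}$, the right derivative of $\max\{p_0,p_1\}$ is at most $1-(2/\epsilon)|p_0-p_1|$. The derivative of $2p_2/\epsilon$ is at most 2. On $\mathcal{A}$, the first entry of the minimum is strictly smaller than the second. Therefore,
\[
\mathcal{D}F(p)\le2-(2/\epsilon)\,|p_0-p_1|\,\ind(p\in\mathcal{A}),
\]
and every implementable $\nu$ satisfies $\int_{\mathcal{A}}|p_0-p_1|\,d\nu\le\epsilon$. On $\mathcal{A}$, we also have
\[
1\le|p_0-p_1|+2p_0+p_2\le|p_0-p_1|+3p_2 .
\]
Since $\int p_2\,d\nu=\epsilon$, we obtain $\nu(\mathcal{A})\le4\epsilon$. Theorem~\ref{thm:main} gives the claim.
\end{Proof}

\section{Numerical Results}\label{sec:num}
In this section, we evaluate the closed-form expressions above in two examples.

\subsection{The Budget Required by a Belief Distribution}
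Let $\lambda=\mu=1$, and let $\nu$ be uniform on $[0,1]$. Then $D(y)=y(1-y)$. Evaluating \eqref{eq:AB} at $y=1/2$ shows that $R\ge1/2$ is necessary. This budget is also sufficient. On $(0,1/2]$, take $A=1/4$ and $B(y)=y-y/(4(1-y))$. On $[1/2,1)$, take $B=1/4$ and $A(y)=B(1-y)$. A sender that reports only state~0 needs $A(y)=1-y$, and hence twice this budget.

In contrast, the distribution with equal masses at $1/4$ and $3/4$ has the correct mean but is not implementable with any budget. Its function $D$ vanishes near both endpoints, which forces $A=B=0$.

\subsection{Broadcasting to Two Groups of Receivers}
Let $\lambda=0.1$, $\mu=0.9$, and $u(p)=\ind(p\ge0.04)+4\cdot\ind(p\ge0.5)$. In the notation of Lemma~\ref{lem:lower}, $a=0.4$ and $b=5$. Table~\ref{tab} lists the utility of the policy defined by \eqref{eq:nu}. This policy is designed for the worst case, so its utilities are lower bounds on $V(u,R)$.

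\begin{table}[h]
\centering
\caption{The sender's utility in the broadcast example.}\label{tab}
\begin{tabular}{c|c|c|c|c|c}
Full information & No reports & \eqref{eq:nu}, $R=2$ & \eqref{eq:nu}, $R=10$ & \eqref{eq:nu}, $R\to\infty$ & Unrestricted\\\hline
0.500 & 1.000 & 1.106 & 1.199 & 1.223 & 1.522
\end{tabular}
\end{table}

For $R=10$, the policy has three checkpoints. After a report of 0, the belief drifts up to $0.0022$. Silence at the first checkpoint lifts it to $0.04$, which wins the first group. The belief then drifts to $0.086$, and silence at the second checkpoint lifts it to the prior $0.1$. Silence at the third checkpoint lifts it to $0.5$, which wins both groups. From then on, the sender holds the belief at $0.5$ by reporting at rate $1.6$ while the state is 0. Every report restarts this schedule.

\section{Conclusion}
In this paper, we characterized the long-run belief distributions that a committed sender can induce in a Bayesian receiver by timing exact reports of a finite Markov source. The characterization holds at every budget and yields an optimal policy for every bounded upper semicontinuous utility. For nonnegative utilities and large budgets, we found the sharp fraction of the unrestricted persuasion value that timing secures. It is $\gamma\approx0.7809$ for binary sources with nondecreasing utilities, $1/n$ for $n$-state renewal sources, and zero for general three-state sources. These results assume that each report reveals the whole current state without delay. Random delays, and reports that reveal only one of several jointly observed sources, are natural directions for further work.

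\begin{thebibliography}{99}
\bibitem{GB25} A. B. Gundogan and M. Bastopcu, ``Timely information for strategic persuasion,'' arXiv:2512.04679, 2025.
\bibitem{GB26} A. B. Gundogan and M. Bastopcu, ``Strategic persuasion through information timeliness,'' arXiv:2607.15939, 2026.
\bibitem{GB26b} A. B. Gundogan and M. Bastopcu, ``Timely persuasion with opposing senders: When does competition help the receiver?'' arXiv:2610.04468, 2026.
\bibitem{TBG26} E. Tekez, M. Bastopcu, and S. Gezici, ``Strategic information transmission over gossip networks,'' arXiv:2609.10576, 2026.
\bibitem{KG11} E. Kamenica and M. Gentzkow, ``Bayesian persuasion,'' \emph{Amer. Econ. Rev.}, vol.~101, no.~6, pp.~2590--2615, 2011.
\bibitem{Ely17} J. C. Ely, ``Beeps,'' \emph{Amer. Econ. Rev.}, vol.~107, no.~1, pp.~31--53, 2017.
\bibitem{RSV17} J. Renault, E. Solan, and N. Vieille, ``Optimal dynamic information provision,'' \emph{Games Econ. Behav.}, vol.~104, pp.~329--349, 2017.
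\bibitem{AHNS23} G. Ashkenazi-Golan, P. Hern\'andez, Z. Neeman, and E. Solan, ``Markovian persuasion with two states,'' \emph{Games Econ. Behav.}, vol.~142, pp.~292--314, 2023.
\bibitem{LS21} E. Lehrer and D. Shaiderman, ``Markovian persuasion,'' arXiv:2111.14365, 2021.
\bibitem{MV16} I. Marinovic and F. Varas, ``No news is good news: Voluntary disclosure in the face of litigation,'' \emph{RAND J. Econ.}, vol.~47, no.~4, 2016.
\bibitem{KSS24} I. Kremer, A. Schreiber, and A. Skrzypacz, ``Disclosing a random walk,'' \emph{J. Finance}, vol.~79, no.~2, 2024.
\bibitem{KZ26} A. Kolb and B. Zhou, ``Dynamic disclosure with(out) timestamps,'' arXiv:2609.25485, 2026.
\bibitem{FHT22} Y. Feng, C.-J. Ho, and W. Tang, ``Rationality-robust information design: Bayesian persuasion under quantal response,'' arXiv:2207.08253, 2022.
\bibitem{DKQ16} S. Dughmi, D. Kempe, and R. Qiang, ``Persuasion with limited communication,'' in \emph{Proc. ACM Conf. Economics and Computation}, 2016.
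\bibitem{SPU20} Y. Sun, Y. Polyanskiy, and E. Uysal, ``Sampling of the Wiener process for remote estimation over a channel with random delay,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.
\bibitem{GK21} N. Guo and V. Kostina, ``Optimal causal rate-constrained sampling for a class of continuous Markov processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~12, 2021.
\bibitem{AMB25} S. Aggarwal, D. Maity, and T. Ba\c{s}ar, ``The silence that speaks: Neural estimation via communication gaps,'' arXiv:2512.01056, 2025.
\bibitem{KS01} T. G. Kurtz and R. H. Stockbridge, ``Stationary solutions and forward equations for controlled and singular martingale problems,'' \emph{Electron. J. Probab.}, vol.~6, 2001.
\bibitem{AGS08} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.
\bibitem{Rost71} H. Rost, ``The stopping distributions of a Markov process,'' \emph{Invent. Math.}, vol.~14, pp.~1--16, 1971.
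\end{thebibliography}

\end{document}
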